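# Limits to the Applicability of Undamped Divided Difference Methods for Least Squares Problems: Order, Memory and Residual

Claude

*Autonomous unpublished manuscript*

#### Abstract

The Secant, three-point, Kurchatov and Gauss–Newton methods take a full step with a matrix that combines divided differences built on the last $m+1$ iterates. We consider all such methods with coefficients prescribed in advance, on smooth problems of full rank. We find the exact threshold on the residual term of the Hessian for local convergence, as a function of $m$ and of the order $p$ at zero residual. We also find the best linear convergence factor under one-sided and symmetric bounds on that term. Order and convergence refer to estimates that are uniform in the starting points. Order two permits no worst-case gain over the Gauss–Newton method. Every smaller order does, and periodic Kurchatov-type methods come arbitrarily close to the bounds. Bounded adaptive coefficients remove the dependence on $p$ but, for dimension-free estimates, not the dependence on $m$.

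**AMS Subject Classification (2010).** 65H10; 65K05; 49M15; 41A10

**Keywords.** Local convergence, least squares problems, order barrier, divided differences, Kurchatov-type method, incomplete polynomials

## 1 Introduction

Data fitting and overdetermined systems lead to the problem

$$
\min_x \tfrac12F(x)^TF(x), \tag{1.1}
$$

where $F:\Omega\subseteq\mathbb R^i\to\mathbb R^j$ and $j\ge i$. A solution $x^*$ is often approximated by

$$
x_{n+1}=x_n-(Q_n^TQ_n)^{-1}Q_n^TF(x_n),\qquad n=0,1,2,\ldots \tag{1.2}
$$

Argyros, Sharma and Kumar [1], continuing [12], treat four choices of $Q_n$:

*Secant method:* $Q_n=[x_n,x_{n-1};F]$, of order $1.618\ldots$

*Three-point method:* $Q_n=[x_n,x_{n-1};F]+[x_{n-2},x_n;F]-[x_{n-2},x_{n-1};F]$, of order $1.839\ldots$

*Kurchatov method:* $Q_n=[2x_n-x_{n-1},x_{n-1};F]$, of order two.

*Gauss–Newton method:* $Q_n=[x_n,x_n;F]=F'(x_n)$, of order two.

These orders refer to $F(x^*)=0$. Otherwise the estimates in [1, 2, 12] give convergence only for a small residual. Its effect is measured by the matrix

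$$
G=(J^TJ)^{-1}\sum_{l=1}^jF_l(x^*)F_l''(x^*),\qquad J=F'(x^*).
$$

The eigenvalues of $G$ are real, and we call them the eigenvalues of the problem. They all exceed $-1$ exactly when the Hessian of (1.1) at $x^*$ is positive definite. Linearization shows that the last three methods lose stability when an eigenvalue passes $1$ (compare [4]), and the Secant method when it passes $2$. So the slowest of the four admits the largest residual. We ask how much further any choice of the same kind can go.

A *rule with memory* $m\ge1$ is a sequence of finite sums

$$
Q_n=\sum_l\alpha_{n,l}\,[y_{n,l},y'_{n,l};F],\qquad \sum_l\alpha_{n,l}=1, \tag{1.3}
$$

whose nodes $y_{n,l},y'_{n,l}$ are affine combinations of $x_{n-m},\ldots,x_n$. All coefficients are real and may vary with $n$ in any way. The rule is *prescribed* if they depend neither on the problem nor on the iterates. The four methods above are prescribed rules.

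For $1<p\le2$ put

$$
\omega=\Big(\frac{1+2^{-m}}2\Big)^{1/m},\qquad
\theta(m,p)=\max\Big\{\frac1{m+1},\;1-\frac{\log(2/p)}{\log(1/\omega)}\Big\}. \tag{1.4}
$$

Let $\Lambda^*(1)=1$, and for $0<\theta<1$ let

$$
\Lambda^*(\theta)=\frac{1-u^2}{u^2-\theta^2},\quad\text{where } u\in(\theta,1)\text{ solves }\ \frac{1+u}{1-u}=\Big(\frac{u+\theta}{u-\theta}\Big)^{\theta}. \tag{1.5}
$$

Write $\Lambda^*=\Lambda^*(\theta(m,p))$. For smooth problems of full rank, with order and convergence understood in the uniform sense of Section 2, we prove the following.

$(b_1)$ If $\Lambda>\Lambda^*$, no prescribed rule with memory $m$ and order $p$ converges locally on all problems with eigenvalues in $[0,\Lambda]$.

$(b_2)$ If $\Lambda<\Lambda^*$, some periodic rule with memory $m$ and order $p$ converges locally on all problems with eigenvalues in $(-1,\Lambda]$. It uses one divided difference per step.

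$(b_3)$ The infimum of the linear convergence factors of prescribed rules with memory $m$ and order $p$ is explicit, for eigenvalues in $[0,\Lambda]$ with $\Lambda<\Lambda^*$ and in $[-\lambda,\lambda]$ with $\lambda<1$.

$(b_4)$ For bounded adaptive coefficients and dimension-free estimates, the same formulas hold with $\theta=1/(m+1)$, and order two can be kept.

Some values of $\Lambda^*$ follow, rounded to one decimal.

| $m$ | $p=2$ | $p=1.839\ldots$ | $p=1.618\ldots$ | constant coefficients, any order |
|---|---|---|---|---|
| 1 | 1 | 3.4 | 8 | 3 |
| 2 | 1 | 4.4 | 19.4 | 5.8 |
| 3 | 1 | 6.1 | 35.3 | 9.5 |

The last column is the closest earlier result. With constant coefficients the linearized iteration is the recursion of delayed feedback control, whose sharp range $\cot^2(\pi/(2m+4))$ is due to Dmitrishin and Khamitova [5] (see also [6]). The lower bounds of Yudin and Gasnikov [15] concern a different question, the number of linearizations needed by methods that move freely in the span of the Jacobian rows.

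Our polynomial estimates come from the theory of Lorentz's incomplete polynomials [8, 10, 11]. Cycling through the zeros of an extremal polynomial is the classical idea of [14]. The main new step is Lemma 3.1, which ties the order at zero residual to the error polynomials at nonzero residual.

Section 2 collects the conditions and the polynomial estimates. Sections 3–5 treat the lower bounds, the periodic methods and the adaptive rules, in this order.

## 2 Conditions and auxiliary results

Norms are Euclidean. By a *problem* we mean data satisfying the conditions $(C)$:

$(c_1)$ $F$ is three times continuously differentiable near $x^*$, $J$ has rank $i$, and $J^TF(x^*)=0$.

$(c_2)$ There is $M\ge0$ such that, for $x,y$ near $x^*$,

$$
[x,y;F](x-y)=F(x)-F(y),\qquad \|[2y-x,x;F]-F'(y)\|\le M\|y-x\|^2 .
$$

The inequality in $(c_2)$ is the one used for the Kurchatov method in [1]. Under $(c_1)$ it holds for $[x,y;F]=\int_0^1F'(y+\tau(x-y))\,d\tau$. Set $\varepsilon=\max_{-m\le k\le0}\|x_k-x^*\|$.

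**Definition 2.1.** A rule has *order* $p>1$ on a zero residual problem if there are $C,\gamma>0$ such that, for all starting points with $\varepsilon$ small enough, the iterates are well defined and

$$
\|x_n-x^*\|\le(C\varepsilon)^{\gamma p^n}\qquad(n\ge0). \tag{2.1}
$$

It has order $p$ if this holds on every zero residual problem.

**Definition 2.2.** A rule has *factor* $q>0$ on a problem if there is $C$ such that, for all starting points with $\varepsilon$ small enough, the iterates are well defined and

$$
\|x_n-x^*\|\le Cq^n\varepsilon\qquad(n\ge0). \tag{2.2}
$$

It *converges locally* if it has a factor $q<1$.

Estimates of these forms result from iterating one-step bounds such as those in [1]. Order $p$ implies every smaller order.

For $0<\theta\le1$ and $\Lambda>-1$, $\Lambda\neq0$, define

$$
h(\theta,\Lambda)=|\Lambda|\,\frac{(t+\theta s)^{1+\theta}(t-\theta s)^{1-\theta}}{(s+t)^2},\qquad s=\sqrt{1+\Lambda},\quad t=\sqrt{1+\theta^2\Lambda},
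$$

with $0^0=1$. We have $t^2-\theta^2s^2=1-\theta^2$ and $s^2-t^2=(1-\theta^2)\Lambda$. Hence $h$ is continuous in $\theta$ and $h(1,\Lambda)=|\Lambda|$. For $\theta<1$ we have $h(\theta,\Lambda)<|\Lambda|$ and

$$
h(\theta,\Lambda)=\Big|\frac{u-1}{u+1}\Big|\Big(\frac{u+\theta}{u-\theta}\Big)^{\theta},\qquad u=\frac ts . \tag{2.3}
$$

As $\Lambda$ runs through $(0,\infty)$, $u$ decreases from $1$ to $\theta$, so $h$ increases from $0$ to $\infty$. Thus $\Lambda^*(\theta)$ is the only positive root of $h(\theta,\Lambda)=1$.

From now on $I$ denotes an interval of one of two kinds, and

$$
\rho(\theta,I)=\begin{cases}h(\theta,\Lambda),& I=[0,\Lambda],\ \Lambda>0,\\[2pt] \sqrt{h(\theta,-\lambda^2)},& I=[-\lambda,\lambda],\ 0<\lambda<1.\end{cases}
$$

Write $\|P\|_I=\max_I|P|$, and let $\operatorname{ord}P$ be the multiplicity of the zero of $P$ at the origin. The next lemma is known in substance [8, 10, 11]. We prove the form that we need.

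**Lemma 2.1.** *Let $0<\theta<1$.*

*(i) For each $D\ge0$ there is $c_0>0$, independent of $n$, such that $\|P\|_I\ge c_0\,\rho(\theta,I)^n$ for every polynomial with $\deg P\le n$, $P(-1)=1$ and $\operatorname{ord}P\ge\theta n-D$.*

*(ii) Let $q>\rho(\theta,I)$. If $N$ is large and $N$, $\theta N$ are even integers, there is a real polynomial $P$ of degree $N$, with all zeros in $I$, such that $P(-1)=1$, $\operatorname{ord}P=\theta N$ and $\|P\|_I<q^N$.*

*Proof.* (i) The function $U(x)=\sqrt{(x-\theta^2)/(x-1)}$ maps the Riemann sphere slit along $[\theta^2,1]$ conformally onto the right half-plane. It satisfies $U(\infty)=1$, $U(0)=\theta$ and $U(-1/\Lambda)=u$. For a polynomial $W\ne0$, the function

$$
W(x)\Big(\frac{U(x)-1}{U(x)+1}\Big)^{\deg W}\Big(\frac{U(x)+\theta}{U(x)-\theta}\Big)^{\operatorname{ord}W}
$$

is holomorphic off the slit, including at $0$ and $\infty$. Both quotients tend to modulus one at the slit. The maximum principle gives

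$$
\|W\|_{[0,1]}\ge|W(-1/\Lambda)|\,\Big|\frac{u-1}{u+1}\Big|^{\deg W}\Big(\frac{u+\theta}{u-\theta}\Big)^{\operatorname{ord}W}. \tag{2.4}
$$

The first base is below one and the second is above one.

For $I=[0,\Lambda]$, apply (2.4) and (2.3) to $W(x)=P(\Lambda x)$. For $I=[-\lambda,\lambda]$, take $\Lambda=-\lambda^2$ and define $W$ by

$$
W(\mu^2/\lambda^2)=\tfrac12\big[(1-\mu)P(\mu)+(1+\mu)P(-\mu)\big].
$$

Then $W(-1/\Lambda)=1$, $\deg W\le(n+1)/2$, $\operatorname{ord}W\ge(\theta n-D)/2$ and $\|W\|_{[0,1]}\le\|P\|_I$. Again (2.4) gives the claim.

(ii) For integers $\nu$ and $d=\theta\nu$, consider

$$
R(x)=x^dP^{(0,2d)}_{\nu-d}(2x-1)=\sum_{k=0}^{\nu-d}\binom{\nu+d}k\binom{\nu-d}kx^{\nu-k}(x-1)^k
$$

(see [13, (4.3.2)]). The Jacobi polynomial here is orthogonal for the weight $x^{2d}$ on $[0,1]$, so its zeros lie in $(0,1)$. For a nondecreasing weight, the modulus of an orthogonal polynomial times the square root of the weight is largest at the right endpoint [13, Theorem 7.2]. Hence $\|R\|_{[0,1]}=R(1)=1$.

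Put $\pi_1=(1-\theta)s/(s+t)$ and $\pi_2=(1+\theta)s/(s+t)$. These numbers lie in $(0,1)$, and

$$
\frac{\pi_1\pi_2}{(1-\pi_1)(1-\pi_2)}=s^2,\qquad h(\theta,\Lambda)=|\Lambda|(1-\pi_1)^{1+\theta}(1-\pi_2)^{1-\theta}.
$$

Since $(x-1)/x=s^2$ at $x=-1/\Lambda$, it follows that

$$
h(\theta,\Lambda)^\nu\,|R(-1/\Lambda)|=\sum_k\binom{\nu+d}k\pi_1^k(1-\pi_1)^{\nu+d-k}\binom{\nu-d}k\pi_2^k(1-\pi_2)^{\nu-d-k}.
$$

The two binomial distributions have the same mean $(\nu+d)\pi_1=(\nu-d)\pi_2$. By Stirling's formula, the term whose index is the integer part of this mean is at least a positive constant times $1/\nu$.

For $I=[0,\Lambda]$ take $P(\mu)=R(\mu/\Lambda)/R(-1/\Lambda)$ with $\nu=N$. For $I=[-\lambda,\lambda]$ take $P(\mu)=R(\mu^2/\lambda^2)/R(1/\lambda^2)$ with $\nu=N/2$. In both cases $\|P\|_I=O(N\rho(\theta,I)^N)$, which proves (ii). $\square$

## 3 Limits to local convergence for prescribed rules

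The lower bounds use only the problems

$$
f(x)=x+\tfrac12x^2,\qquad F_\mu(x)=\big(x,\;1+\tfrac12\mu x^2\big)^T\quad(\mu>-1),
$$

in one unknown, with $x^*=0$. The first has zero residual. The second has $G=\mu$ and a strictly convex objective. Both satisfy $(C)$ with $M=0$.

Fix a prescribed rule with memory $m$. Its *center* is

$$
z_n=\sum_l\alpha_{n,l}\frac{y_{n,l}+y'_{n,l}}2=\sum_{k=n-m}^nw_{n,k}x_k,\qquad\sum_kw_{n,k}=1. \tag{3.1}
$$

On the two problems, a divided difference equals the derivative at the midpoint. So $Q_n$ is the derivative at $z_n$.

We start from $x_{-m}=\dots=x_0=\xi$. Estimates for distinct starting points extend to equal ones by continuity. We add the weights with negative index $k$ to $w_{n,0}$, and let $\kappa(n)\ge\max\{0,n-m\}$ be the least $k$ with $w_{n,k}\ne0$. On both problems, $x_n$ is an analytic function of $\xi$ near $0$ that vanishes at $0$.

On $f$ the iteration is

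$$
x_{n+1}=\frac{x_n\,(z_n-x_n/2)}{1+z_n}. \tag{3.2}
$$

Let $A_n$ be the multiplicity of the zero of $x_n(\xi)$ at $\xi=0$.

On $F_\mu$ the iteration is

$$
x_{n+1}=x_n-\frac{x_n+\mu z_n(1+\mu x_n^2/2)}{1+\mu^2z_n^2}.
$$

Here the derivative of $x_n(\xi)$ at $\xi=0$ is $P_n(\mu)$, where

$$
P_0=1,\qquad P_{n+1}(\mu)=-\mu\sum_{k=\kappa(n)}^nw_{n,k}P_k(\mu). \tag{3.3}
$$

By induction, $\deg P_n\le n$ and $P_n(-1)=1$. Let $d_n=\operatorname{ord}P_n$.

**Lemma 3.1.** *For arbitrary real weights as in (3.1) and every $n\ge0$,*

$$
d_n\ge\frac n{m+1},\qquad A_n\le2^n\omega^{\,n-d_n}. \tag{3.4}
$$

*Proof.* We first show that $A_0=1$ and

$$
A_{n+1}=A_n+A_{\kappa(n)}. \tag{3.5}
$$

Suppose that $A_0<\dots<A_n$. If $\kappa(n)<n$, the term of index $\kappa(n)$ has strictly the lowest multiplicity in $z_n-x_n/2$. If $\kappa(n)=n$, then $z_n=x_n$ and $z_n-x_n/2=x_n/2$. In both cases (3.2) gives (3.5). In particular $A_n<A_{n+1}\le2A_n$.

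The inequalities (3.4) hold for $n=0$. Assume them up to $n$. Choose $k$ with $\kappa(n)\le k\le n$ for which $d_k$ is smallest, and put $l=n-k\le m$. By (3.3),

$$
d_{n+1}\ge d_k+1\ge\frac k{m+1}+1\ge\frac{n+1}{m+1}.
$$

The function $l\mapsto\log\frac{1+2^{-l}}2$ is convex. It equals $0$ at $l=0$ and $m\log\omega$ at $l=m$. Therefore $2^l+1\le2^{l+1}\omega^l$. Using (3.5), $A_{\kappa(n)}\le A_k$ and $A_n\le2^lA_k$, we get

$$
A_{n+1}\le(2^l+1)A_k\le2^{l+1}\omega^l\,2^k\omega^{k-d_k}=2^{n+1}\omega^{n-d_k}\le2^{n+1}\omega^{n+1-d_{n+1}},
$$

because $\omega<1$. $\square$

**Theorem 3.2.** *Suppose that a prescribed rule with memory $m$ has order $p$ on $f$. Then $p\le2$. If $\theta=\theta(m,p)$ and $0<q<\rho(\theta,I)$, there is a set of $\mu\in I$ of positive measure for which the rule does not have factor $q$ on $F_\mu$.*

*If $p=2$, the rule has a factor smaller than $|\mu|$ on $F_\mu$ for at most finitely many $\mu$. Without any assumption on the order, the assertion about $q$ holds with $\theta=1/(m+1)$.*

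*Proof.* Letting $\xi\to0$ in (2.1) gives $A_n\ge\gamma p^n$. Since $A_n\le2^n$, we have $p\le2$. By (3.4),

$$
(n-d_n)\log(1/\omega)\le n\log(2/p)+\log(1/\gamma).
$$

Together with the first inequality in (3.4), this gives an integer $D\ge0$ with

$$
d_n\ge\theta n-D\qquad(n\ge0). \tag{3.6}
$$

Without an assumption on the order, (3.6) holds with $\theta=1/(m+1)$ and $D=0$.

If the rule has factor $q$ on $F_\mu$, we divide (2.2) by $|\xi|$ and let $\xi\to0$. This gives

$$
\sup_nq^{-n}|P_n(\mu)|<\infty. \tag{3.7}
$$

Let $\theta<1$. The Remez inequality [3, Theorem 5.1.1] states that if $\deg P\le n$ and $|P|\le1$ on a subset of $I$ of relative measure at least $1-\eta$, then

$$
\|P\|_I\le T_n\Big(\frac{1+\eta}{1-\eta}\Big)\le\Big(\frac{1+\sqrt\eta}{1-\sqrt\eta}\Big)^n,
$$

where $T_n$ is the Chebyshev polynomial. Choose $\eta\in(0,1)$ so small that $q'=q(1+\sqrt\eta)/(1-\sqrt\eta)<\rho(\theta,I)$.

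Suppose that (3.7) holds for almost every $\mu\in I$. Then for some $C$ the closed set $\{\mu\in I:|P_n(\mu)|\le Cq^n\text{ for all }n\}$ has relative measure at least $1-\eta$. Hence $\|P_n\|_I\le C(q')^n$ for all $n$. This contradicts (3.6) and Lemma 2.1(i).

Let $\theta=1$, that is, $p=2$. For $n\ge D$ we have $P_n(\mu)=\mu^{n-D}S_n(\mu)$, with $\deg S_n\le D$ and $|S_n(-1)|=1$. If (3.7) holds with some $q<|\mu|$, then $S_n(\mu)\to0$. If this happened at $D+1$ distinct points, Lagrange interpolation would give $S_n(-1)\to0$. So it happens at no more than $D$ points. Since $\rho(1,I)=\max_I|\mu|$, the proof is complete. $\square$

**Remark 3.1.** (a) If $\Lambda>\Lambda^*$, we may take $I=[0,\Lambda]$ and $q=1$. Then even the bound $\|x_n-x^*\|\le C\varepsilon$ fails on some $F_\mu$, which proves $(b_1)$.

(b) For periodic rules, the threshold also limits individual runs. The weights take finitely many values. So induction in (3.2) gives constants $C_1,C_2>0$ with

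$$
C_1|x_nx_{\kappa(n)}|\le|x_{n+1}|\le C_2|x_nx_{\kappa(n)}|
$$

for all $n$ and all small $\xi$. Here the upper bound keeps the ratios $|x_{k+1}/x_k|$ small, so that the term of index $\kappa(n)$ dominates $z_n-x_n/2$. Hence $C_1|x_n|\ge(C_1|\xi|)^{A_n}$.

Suppose that one such run with $\xi\neq0$ satisfies $\liminf(\log(1/|x_n|))^{1/n}\ge p$. Then $\liminf A_n^{1/n}\ge p$, and the proof above applies with every smaller order. For $\Lambda>\Lambda^*$ it yields, by continuity, $q>1$ and $\mu\in[0,\Lambda]$ violating (3.7). The Jacobian of the period map on $F_\mu$ then has spectral radius above one, so $x^*$ is unstable in the sense of Lyapunov.

## 4 Local convergence for the periodic Kurchatov-type method

We now take

$$
Q_n=[2z_n-x_{n-1},x_{n-1};F]. \tag{4.1}
$$

A step with $z_n=x_n$ is a Kurchatov step, and we call it *plain*. The other steps are determined by a real polynomial $P$ satisfying the conditions $(E)$:

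$(e_1)$ All zeros of $P$ are real, and $P(-1)=1$.

$(e_2)$ The numbers $N=\deg P$ and $d=\operatorname{ord}P$ satisfy $N>m$ and $N-d=mr$, with an integer $0\le r\le d$.

Divide the nonzero roots into $r$ groups of $m$, and write

$$
P(\mu)=(-\mu)^dg_1(\mu)\cdots g_r(\mu),\qquad g_l(\mu)=\sum_{k=0}^m\beta_{l,k}(-\mu)^k,\qquad\sum_k\beta_{l,k}=1 .
$$

Block $l$ consists of $m$ plain steps followed by one *mixed* step with

$$
z_n=\sum_{k=0}^m\beta_{l,k}\,x_{n-m+k}.
$$

A period consists of the blocks $1,\ldots,r$ followed by $d-r$ plain steps, and has $N$ steps in all. Repeating it defines a prescribed rule with memory $m$, which we call the *method of $P$*.

**Theorem 4.1.** *Under the conditions $(E)$, the method of $P$ has order $2\omega^{1-d/N}$. If $0<q<1$ and $|P(\mu)|<q^N$ at every eigenvalue of a problem, then it has factor $q$ on that problem. When the eigenvalues lie in $I$, one can take $C=C_0\operatorname{cond}(J)$ in (2.2), where $C_0$ depends only on the method, $q$ and $I$.*

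*Proof.* Put $e_n=x_n-x^*$, $|v|=\|Jv\|$ and $\delta_n=\max_{n-m\le k\le n}|e_k|$. The constants in $O(\cdot)$ depend on the problem and the method, but not on $n$. By $(C)$,

$$
Q_n=F'(z_n)+O(\|z_n-x_{n-1}\|^2)=J+F''(x^*)(z_n-x^*)+O(\delta_n^2). \tag{4.2}
$$

So the step is well defined when $\delta_n$ is small.

Suppose first that $F(x^*)=0$. Then

$$
e_{n+1}=(Q_n^TQ_n)^{-1}Q_n^T\big[(Q_n-J)e_n-(F(x_n)-Je_n)\big],
$$

and the first equality in (4.2) gives

$$
\|e_{n+1}\|=O\big(\|e_n\|\,(\|e_n\|+\|z_n-x^*\|+\|e_{n-1}\|^2)\big). \tag{4.3}
$$

Hence there is $C\ge1$ such that, while $\delta_n$ is small, the numbers $\eta_n=C\|e_n\|$ satisfy

$$
\eta_{n+1}\le\eta_n\max\{\eta_n,\eta_{n-1}^2\}\quad\text{(plain step)},\qquad
\eta_{n+1}\le\eta_n\max_{n-m\le k\le n}\eta_k\quad\text{(mixed step)}.
$$

Set $A_n=1$ for $n\le0$. Set $A_{n+1}=2A_n$ at a plain step and $A_{n+1}=A_n+A_{n-m}$ at a mixed step. Then $A_{n-1}\le A_n\le2A_{n-1}$. For small $\varepsilon$, induction gives $\eta_n\le(C\varepsilon)^{A_n}$, which also keeps $\delta_n$ small.

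A block multiplies $A_n$ by $2^m+1$. So a period multiplies it by

$$
(2^m+1)^r2^{d-r}=2^N\omega^{N-d}.
$$

With $p_0=2\omega^{1-d/N}$ we obtain $A_n\ge p_0^{\,n-N}$, which proves the order.

Now let the residual be arbitrary. By (4.2) and $J^TF(x^*)=0$,

$$
Q_n^TF(x_n)=J^TJ\big(e_n+G(z_n-x^*)\big)+O(\delta_n^2),
$$

and therefore

$$
e_{n+1}=-G(z_n-x^*)+O(\delta_n^2). \tag{4.4}
$$

To first order, a plain step multiplies the error by $-G$, and block $l$ multiplies it by $-Gg_l(G)$. Thus there are polynomials $P_0=1,P_1,\ldots,P_N=P$ such that, whenever $n$ is a multiple of $N$,

$$
e_{n+k}=P_k(G)e_n+O(\delta_n^2),\qquad0\le k\le N. \tag{4.5}
$$

The matrix $G$ is self-adjoint for the inner product of $|\cdot|$. Let $B\ge1$ bound $|P_0|,\ldots,|P_N|$ at its eigenvalues. Choose $\sigma<q^N$ larger than all values of $|P|$ at the eigenvalues, and put $V_n=\max\{|e_n|,\sigma\delta_n/B\}$. Since $N>m$, (4.5) gives, for multiples $n$ of $N$ and small $V_n$,

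$$
V_{n+N}\le\sigma V_n+O(V_n^2)\le q^NV_n,\qquad|e_{n+k}|\le2BV_n\quad(0\le k\le N).
$$

Also $V_0\le\|J\|\varepsilon$. By induction, (2.2) holds with $C=2Bq^{-N}\operatorname{cond}(J)$. If the eigenvalues lie in $I$, take $B=\max_k\|P_k\|_I$. $\square$

We can now show that Theorem 3.2 is sharp.

**Theorem 4.2.** *Let $m\ge1$, $1<p\le2$, $\theta=\theta(m,p)$ and $\rho(\theta,I)<q<1$. There is a polynomial $P$ satisfying $(E)$ whose method has order $p$, and has factor $q$ on every problem with eigenvalues in $I$. If $I=[0,\Lambda]$, this method also converges locally on every problem with eigenvalues in $(-1,\Lambda]$.*

*Proof.* If $\theta=1$, take $P(\mu)=(-\mu)^{m+1}$, which gives the Kurchatov method.

If $\theta<1$, choose a rational $\theta'\in[\theta,1)$ with $\rho(\theta',I)<q$. Let $N$ be a large multiple of $2m$ times the denominator of $\theta'$. Take $P$ from Lemma 2.1(ii), applied to $\theta'$. Then $d=\theta'N$, and $r=(1-\theta')N/m$ is an integer. We have $r\le d$ because $\theta'\ge1/(m+1)$. So $(E)$ holds.

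In both cases $\|P\|_I<q^N$, and (1.4) gives $2\omega^{1-d/N}\ge2\omega^{1-\theta}\ge p$. Theorem 4.1 yields the order and the factor.

If $I=[0,\Lambda]$, all zeros $\tau_k$ of $P$ are nonnegative. For $-1<\mu<0$ we then have

$$
|P(\mu)|=\prod_k\frac{\tau_k-\mu}{\tau_k+1}<1 .
$$

So $|P|<1$ on $(-1,\Lambda]$, and Theorem 4.1 applies with a factor below one that depends on the problem. $\square$

Theorems 3.2 and 4.2 prove $(b_2)$ and $(b_3)$, with infimum $\rho(\theta(m,p),I)$.

**Remark 4.1.** (a) Short periods already give a gain. Take $m=1$ and $P(\mu)=-\mu^3(7-3\mu)/10$. This is the Kurchatov method with one matrix in every four replaced by

$$
[\,0.6x_n+0.4x_{n-1},\;x_{n-1};F\,].
$$

Its order is $12^{1/4}=1.861\ldots$ Since $|P(7/4)|<0.94$ and $|P(5/2)|<0.79$, we have $|P|<1$ on $(-1,5/2]$. So it exceeds both the Secant and the three-point method, in order and in admissible residual.

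(b) We have $\theta(m,p)=1/(m+1)$ exactly when $p\le(2^m+1)^{1/(m+1)}$. For fixed $p<2$ this holds for all large $m$. Put $u=\theta v$ in (1.5) and let $\theta\to0$. Then $v$ tends to the positive root $v_0$ of $v\tanh v=1$, so

$$
\Lambda^*\sim\frac{m^2}{v_0^2-1}=2.276\ldots\,m^2 .
$$

The bound for constant coefficients grows like $4m^2/\pi^2=0.405\ldots\,m^2$.

## 5 Local convergence for adaptive rules

An *adaptive rule* has the form (1.3), but its coefficients may depend in any way on the problem and on the run. We require only that the weights (3.1) satisfy $\sum_k|w_{n,k}|\le H$, where $H$ may depend on the problem.

Such a rule may know the eigenvalues of $G$ and remove them one by one. So the lower bound has to use many unknowns, as in the Krylov arguments of [9]. The upper bound uses a switching test of the kind introduced by Fletcher and Xu [7].

**Theorem 5.1.** *Let $m\ge1$ and $\rho=\rho(1/(m+1),I)$.*

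*(i) There is $c_0>0$, depending only on $m$ and $I$, with the following property. For every $i$ there are a quadratic problem with $j=i+1$, $\operatorname{cond}(J)=1$ and eigenvalues in $I$, and a unit vector $v$, such that every adaptive rule with memory $m$, started at $x_{-m}=\dots=x_0=x^*+\varepsilon v$ with $\varepsilon$ small enough, satisfies*

$$
\|x_n-x^*\|\ge\frac{c_0\,\rho^n}{2\sqrt{2n+1}}\,\varepsilon\qquad(0\le n<i).
$$

*(ii) If $\rho<q<1$, some adaptive rule with memory $m$ has order two, and has factor $q$ on every problem with eigenvalues in $I$. The constant in (2.2) is $C_0\operatorname{cond}(J)$, with $C_0$ independent of the problem.*

*Proof.* (i) Let $\mu_1,\ldots,\mu_i$ be the zeros of the Chebyshev polynomial of degree $i$ for the interval $I$. Put

$$
G=\operatorname{diag}(\mu_1,\ldots,\mu_i),\qquad F(x)=\big(x,\;1+\tfrac12x^TGx\big),\qquad v=i^{-1/2}(1,\ldots,1)^T .
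$$

Take $x^*=0$ and $[x,y;F]=F'((x+y)/2)$. Then $Q_n=F'(z_n)$, and (4.4) holds with a constant depending only on $H$ and $I$.

For a given run, define $P_n$ by (3.3) with the weights actually used. Induction gives

$$
x_n=\varepsilon P_n(G)v+O(\varepsilon^2)\qquad(n<i),
$$

with a constant depending only on $i$, $H$ and $I$. Lemmas 3.1 and 2.1(i) give $\|P_n\|_I\ge c_0\rho^n$.

Let $\gamma_0,\ldots,\gamma_n$ be the Chebyshev coefficients of $P_n$ on $I$. Gauss–Chebyshev quadrature with $i$ nodes is exact for $P_n^2$. With the Cauchy–Schwarz inequality, this gives

$$
\|P_n(G)v\|^2=\frac1i\sum_{l=1}^iP_n(\mu_l)^2=\gamma_0^2+\frac12\sum_{k=1}^n\gamma_k^2\ge\frac{\|P_n\|_I^2}{2n+1}.
$$

The claim follows for small $\varepsilon$.

(ii) Take the method of Theorem 4.2 for $p=(2^m+1)^{1/(m+1)}$. Modify it by making step $n\ge1$ plain whenever

$$
\|F(x_n)\|\le\tfrac12\|F(x_{n-1})\|.
$$

Step $0$ is plain in any case.

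If $F(x^*)\ne0$ and $\varepsilon$ is small, the unmodified iterates stay so close to $x^*$ that the test never holds. The run is then that of Theorem 4.2.

If $F(x^*)=0$, then $\|F(x)\|$ is comparable to $\|x-x^*\|$ near $x^*$. By (4.3), the Kurchatov iterates pass the test at every step when $\varepsilon$ is small. The run is then that of the Kurchatov method, and $G=0$. In both cases Theorem 4.1 gives the assertions. $\square$

By part (i), no adaptive rule has a factor $q<\rho$ with a constant of the form stated in part (ii). This proves $(b_4)$.

**Remark 5.1.** (a) In the notation of [1], $\|(J^TJ)^{-1}\|\le b$ and $\|F(x^*)\|\le c$, and the conditions with constants $K_0,K$ imply $\|F'(x)-J\|\le(K_0+K)\|x-x^*\|$. So every eigenvalue has modulus at most $bc(K_0+K)$. Equality holds on $F_\mu$, where $b=c=1$ and $K_0=K=|\mu|/2$.

The estimates of [1] for the derivative-free methods contract only if $bc(K_0+K)<1$. For problems satisfying $(C)$ with a positive definite Hessian, prescribed rules with memory $m$ and order $p$ can replace the bound $1$ by any number below $\Lambda^*$, and by no number above it.

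(b) Inside the old range $bc(K_0+K)\le\lambda<1$, the infimum of the factors of these rules is $\sqrt{h(\theta(m,p),-\lambda^2)}$. At order two it equals the Kurchatov and Gauss–Newton factor $\lambda$. For $m=1$ and $p=\sqrt3$ it is about $0.57\lambda$ when $\lambda$ is small.

(c) The lower bounds concern the full step (1.2) with matrices (1.3). They do not cover damped, Levenberg–Marquardt or quasi-Newton steps. We have not optimized the radius of convergence of the methods in Sections 4 and 5.

## References

[1] I.K. Argyros, J.R. Sharma, and D. Kumar, Expanding the applicability of four iterative methods for solving least squares problems, An. Univ. Vest Timiş. Ser. Mat.-Inform., 55, (2017).

[2] I.K. Argyros and S. Shakhno, Local convergence analysis of the Gauss-Newton-Kurchatov method, arXiv:1906.03505, (2019).

[3] P. Borwein and T. Erdélyi, Polynomials and Polynomial Inequalities, Springer, New York, 1995.

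[4] J.E. Dennis and R.B. Schnabel, Numerical Methods for Unconstrained Optimization and Nonlinear Equations, Prentice-Hall, Englewood Cliffs, 1983.

[5] D. Dmitrishin and A. Khamitova, Methods of harmonic analysis in nonlinear dynamics, C. R. Math. Acad. Sci. Paris, 351, (2013), 367–370.

[6] D. Dmitrishin, A. Khamitova, A. Korenovskyi, and A. Stokolos, Fejér and Suffridge polynomials in the delayed feedback control theory, arXiv:1408.0163, (2014).

[7] R. Fletcher and C. Xu, Hybrid methods for nonlinear least squares, IMA J. Numer. Anal., 7, (1987), 371–389.

[8] J.H.B. Kemperman and G.G. Lorentz, Bounds for polynomials with applications, Indag. Math., 41, (1979), 13–26.

[9] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity, 8, (1992), 153–175.

[10] E.B. Saff, J.L. Ullman, and R.S. Varga, Incomplete polynomials: an electrostatics approach, in: Approximation Theory III, Academic Press, New York, 1980.

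[11] E.B. Saff and R.S. Varga, The sharpness of Lorentz's theorem on incomplete polynomials, Trans. Amer. Math. Soc., 249, (1979), 163–186.

[12] S.M. Shakhno and O.P. Gnatyshyn, On an iterative algorithm of order 1.839… for solving the nonlinear least squares problems, Appl. Math. Comput., 161, (2005), 253–264.

[13] G. Szegő, Orthogonal Polynomials, 4th ed., American Mathematical Society, Providence, 1975.

[14] D. Young, On Richardson's method for solving linear systems with positive definite matrices, J. Math. and Phys., 32, (1953), 243–255.

[15] N. Yudin and A. Gasnikov, Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355, (2026).
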